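# Multi-Step Prediction in Noisy Norm-Bounded Linear Systems: A Sharp Threshold Between Semidefinite Programming and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $H$-step prediction from data for linear systems with a known input matrix, an unknown system matrix of bounded norm, and process noise of bounded energy. Vanelli, Monshizadeh and Hendrickx characterized the consistent states for $H=1$. For longer horizons, the problem is governed by the dimension $d$ of the subspace orthogonal to the measured states and to the input and output directions. If $d\ge H-1$, the consistent output trajectories are described exactly by linear matrix inequalities, and choosing open-loop inputs that keep them in an open polyhedron is a single semidefinite program. If $d\ge H$, so is minimizing the worst-case state energy. The threshold $H-1$ is sharp. For every fixed pair with $d\le H-2$, the output set can be nonconvex, and verifying one linear output constraint is NP-hard, even up to an inverse-polynomial tolerance. In particular, two-step safety verification is NP-hard in general.

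## I. Introduction

Data-driven control draws guarantees about a system directly from its measured trajectories. Exact and persistently exciting data determine all trajectories of a controllable linear system [1]. Scarce or noisy data leave many models possible, and a guarantee must then hold for each of them [2], [3]. Prior knowledge reduces this set of models [4].

Vanelli, Monshizadeh and Hendrickx [5] combine a norm bound on the system matrix with an energy bound on the noise, and require no minimal amount of data. Their main theorem describes the set of possible next states exactly. They leave longer horizons, the associated complexity, and control algorithms to future work. A sequel treats data consistency for port-Hamiltonian systems [6].

Over several steps, set propagation gives outer approximations from full-rank data [7], [8], and min-max predictive control minimizes upper bounds on the cost [9]. The closest exact result we know is due to Ahmadi, Chaudhry, Sindhwani and Tu [10]. They give a semidefinite description of the two-step safe initial states, for an ellipsoidal prior and noise-free data. With noise, their exact results concern one step.

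We extend the theorem of [5] to every horizon and locate the point where prediction becomes hard. A small example shows what changes after the first step. Let $A$ be an unknown $n\times n$ contraction and $y_j=e_1^\top A^je_1$. For $n=1$, the possible pairs $(y_1,y_2)$ form an arc of the parabola $y_2=y_1^2$. For every $n\ge2$, they fill the convex region $2y_1^2-1\le y_2\le1$. One unseen direction thus makes the two-step set convex, and further directions change nothing.

Our positive results use interpolation conditions written in terms of Gram matrices. This technique, and its exactness in large dimension, come from performance estimation [11], [12]. It was developed for linear operators in [13] and recently applied to finite-horizon LQR in [14]. Convex conditions for uncertainty of unrestricted order also appear in model validation [15]. On the negative side, NP-hardness is classical for interval matrices [16], whose entries vary independently. Our reduction has only two unstructured norm bounds at its disposal.

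Let $H$ be the horizon and $d$ the number of *unseen directions*, those orthogonal to the measured states and to the input and output directions. We prove the following.

1) *Multi-step prediction:* For every $H$ and $d$, consistent trajectories are characterized by linear matrix inequalities (LMIs) and one rank condition. For output trajectories, the rank condition can be dropped when $d\ge H-1$ (Theorem 1).

2) *Safety and energy minimization:* Open-loop design for strict polyhedral output constraints ($d\ge H-1$) and for worst-case state energy ($d\ge H$) is exactly one semidefinite program (SDP) (Theorem 2).

3) *A sharp threshold:* Verifying a linear output constraint up to a tolerance takes polynomial time if $d\ge H-1$. It is NP-hard for every other fixed pair $(H,d)$ (Theorem 3).

The condition $d\ge H-1$ always holds for $H=1$. For $H\ge2$, it describes systems that are large compared with the numbers of samples, inputs and outputs. Section II states the problem, Section III gives the interpolation conditions, and Section IV contains the main results. Section V concludes, and the Appendix proves the hardness result.

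### A. Notation

We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. We set $\mathcal L_L=\{M:\|M\|\le L\}$ and call the elements of $\mathcal L_1$ contractions. A star denotes a block determined by symmetry.

## II. Problem setting

Consider the linear time-invariant (LTI) system
$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad y_k=Cx_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The matrix $B$ is known and $A$ is unknown. The matrix $C$ selects the quantities to be predicted. The data are
$$X=[x_{t-1}\ \cdots\ x_0],\quad U=[u_{t-1}\ \cdots\ u_0],\quad X_+=[x_t\ \cdots\ x_1].$$
With $Y_{\rm p}=X_+-BU$ and $V=[v_{t-1}\ \cdots\ v_0]$, they satisfy
$$Y_{\rm p}=AX+V.\tag{1}$$
For a horizon $H\ge1$, let $N=t+H$ and
$$\mathbf x=[x_{t+H}\ \cdots\ x_{t+1}],\quad \mathbf u=[u_{t+H-1}\ \cdots\ u_t],\quad V_{\rm f}=[v_{t+H-1}\ \cdots\ v_t].$$

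### A. Prior knowledge on the dynamics and the noise

For given $L>0$ and $\beta\ge0$, we assume
$$A\in\mathcal L_L,\qquad \bar V:=[V_{\rm f}\ \ V]\in\mathcal L_\beta .$$
The second condition says that $\sum_kv_kv_k^\top\preceq\beta^2I$. The noise model of [5] corresponds to $\beta=\alpha\sqrt N$. The data are *consistent* if (1) holds for some $A\in\mathcal L_L$ and $V\in\mathcal L_\beta$.

### B. Unseen directions

All known vectors lie in
$$\mathcal S=\operatorname{span}\{x_0,\dots,x_t\}+\operatorname{im}B+\operatorname{im}C^\top .$$
Let $\Pi$ be the orthogonal projector onto $\mathcal S$, and set
$$r=\dim\mathcal S,\qquad d=n-r .$$
In particular, $d\ge H-1$ whenever $n\ge t+m+p+H$.

### C. Objectives

Let $T$ be the $H\times H$ matrix with ones in positions $(i,i+1)$ and zeros elsewhere. Set $T_Z=[T^\top\ \ 0_{H\times t}]$ and $T_Y=[I_H\ \ 0_{H\times t}]$, and define
$$\begin{aligned}
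Z(\mathbf x)&=[x_{t+H-1}\ \cdots\ x_t\ \ X]=\mathbf xT_Z+Z_0,& Z_0&=[0_{n\times(H-1)}\ \ x_t\ \ X],\\
Y(\mathbf x)&=[\mathbf x-B\mathbf u\ \ \ Y_{\rm p}]=\mathbf xT_Y+Y_0,& Y_0&=[-B\mathbf u\ \ \ Y_{\rm p}].
\end{aligned}$$
The sets of consistent state and output trajectories are
$$\mathcal X_H(\mathbf u)=\{\mathbf x: Y(\mathbf x)=AZ(\mathbf x)+\bar V\text{ for some }A\in\mathcal L_L,\ \bar V\in\mathcal L_\beta\}\tag{2}$$
and $\mathcal Y_H(\mathbf u)=\{C\mathbf x:\mathbf x\in\mathcal X_H(\mathbf u)\}$. The same matrix $A$ must explain the data and all $H$ future steps. We consider three problems.

1) *Prediction:* Describe $\mathcal X_H(\mathbf u)$ and $\mathcal Y_H(\mathbf u)$ without reference to $A$ and $\bar V$.

2) *Design:* Choose $\mathbf u$ so that all consistent outputs are safe, or so that the worst-case energy is minimal.

3) *Verification:* For $C=c^\top$, let
$$J_\beta=\max\{c^\top x_{t+H}:\mathbf x\in\mathcal X_H(\mathbf u)\},$$
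with $J_\beta=-\infty$ if the set is empty. Given rational problem data, a level $\gamma$ and a tolerance $\epsilon>0$, return a true statement among
$$J_\beta<\gamma\quad\text{(safe)},\qquad J_{\beta+\epsilon}\ge\gamma-\epsilon\quad\text{(nearly unsafe)}.\tag{3}$$
At least one of the two is always true.

## III. Interpolation conditions

We start from a known result.

**Proposition 1** ([13, Thm. 3.1]). *Let $L\ge0$ and let $Z,Y,P,Q$ be real matrices of compatible sizes. There is $M\in\mathcal L_L$ with $Y=MZ$ and $Q=M^\top P$ if and only if*
$$Z^\top Q=Y^\top P,\qquad Y^\top Y\preceq L^2Z^\top Z,\qquad Q^\top Q\preceq L^2P^\top P.$$

The case $P=0$, $Q=0$ is Douglas' lemma [17]. Its extension to several bounds in [5, Prop. 3] multiplies a matrix completion by the states. This product is bilinear once some states are unknown. The following variant involves the states only through Gram matrices.

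**Proposition 2** (Gram form). *Let $L_1,\dots,L_s\ge0$. There are $M_i\in\mathcal L_{L_i}$ with $Y=\sum_{i=1}^sM_iZ_i$ if and only if there is a block matrix $\widehat G=(\widehat G_{ij})\succeq0$ with*
$$\widehat G_{ii}=L_i^2Z_i^\top Z_i,\qquad Y^\top Y\preceq\sum_{i,j}\widehat G_{ij}.$$

*Proof.* ($\Rightarrow$) Take the Gram matrix of $[M_1Z_1\ \cdots\ M_sZ_s]$, whose blocks sum to $Y^\top Y$. Add $Z_i^\top(L_i^2I-M_i^\top M_i)Z_i\succeq0$ to its $i$th diagonal block.

($\Leftarrow$) Factor $\widehat G_{ij}=R_i^\top R_j$. Douglas' lemma gives $R_i=K_iZ_i$ with $K_i\in\mathcal L_{L_i}$. It also gives $Y=K\sum_iR_i$ with $K\in\mathcal L_1$. Take $M_i=KK_i$. ∎

We also need to change the state dimension. An *extension* is a finite-dimensional Euclidean space $\mathcal E$ that contains $\mathcal S$ with its inner product. Since all known vectors lie in $\mathcal S$, definition (2) makes sense in any extension. We keep the symbol $\Pi$ for the projector onto $\mathcal S$. The next lemma is the projection argument familiar from Krylov model reduction.

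**Lemma 1** (Compression). *Let $\mathcal S\subseteq\mathcal W\subseteq\mathcal E$ be subspaces with $\dim\mathcal W\le n$. There is a contraction $O:\mathcal E\to\mathbb R^n$ that fixes $\mathcal S$ pointwise, satisfies $\Pi O=\Pi$, and has $O^\top O$ equal to the projector onto $\mathcal W$. If $Y=AZ+V$ in $\mathcal E$ and the columns of $Z$ lie in $\mathcal W$, then*
$$OY=(OAO^\top)(OZ)+OV.$$

*Proof.* Let $O$ be the identity on $\mathcal S$, an isometry from $\mathcal W\cap\mathcal S^\perp$ into the orthogonal complement of $\mathcal S$ in $\mathbb R^n$, and zero on $\mathcal W^\perp$. The last claim follows from $O^\top OZ=Z$. ∎

## IV. Multi-step prediction in LTI systems

### A. Exact characterization

For $\xi=\Pi\xi$ with $H$ columns and a symmetric $H\times H$ matrix $G$, define the affine functions
$$\begin{aligned}
G_Z&=T_Z^\top GT_Z+T_Z^\top\xi^\top Z_0+Z_0^\top\xi T_Z+Z_0^\top Z_0,\\
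G_Y&=T_Y^\top GT_Y+T_Y^\top\xi^\top Y_0+Y_0^\top\xi T_Y+Y_0^\top Y_0.
\end{aligned}$$
Let $\mathcal K_H(\mathbf u)$ be the set of such pairs $(\xi,G)$ that satisfy, for some $\hat\Gamma\in\mathbb R^{N\times N}$,
$$G-\xi^\top\xi\succeq0,\tag{4}$$
$$\begin{bmatrix}L^2G_Z&\hat\Gamma\\ *&\beta^2I_N\end{bmatrix}\succeq0,\tag{5}$$
$$L^2G_Z+\hat\Gamma+\hat\Gamma^\top+\beta^2I_N-G_Y\succeq0.\tag{6}$$
After a Schur complement in (4), these are LMIs jointly in $(\xi,G,\hat\Gamma)$. In an orthonormal basis of $\mathcal S$, their orders are $r+H$, $2N$ and $N$.

**Theorem 1** (Multi-step prediction). *Let $H\ge1$, $L>0$ and $\beta\ge0$. Statements 1) and 2) hold for arbitrary data and inputs.*

1) *A matrix $\mathbf x$ belongs to $\mathcal X_H(\mathbf u)$ if and only if $(\Pi\mathbf x,\mathbf x^\top\mathbf x)\in\mathcal K_H(\mathbf u)$. A pair $(\xi,G)\in\mathcal K_H(\mathbf u)$ arises in this way if and only if $\operatorname{rank}(G-\xi^\top\xi)\le d$. This is automatic when $d\ge H$.*

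2) *If $d\ge H-1$, then for every $(\xi,G)\in\mathcal K_H(\mathbf u)$ there is $\mathbf x\in\mathcal X_H(\mathbf u)$ with $\Pi\mathbf x=\xi$. Consequently,*
$$\mathcal Y_H(\mathbf u)=\{C\xi:(\xi,G)\in\mathcal K_H(\mathbf u)\}.\tag{7}$$
*For smaller $d$, the inclusion $\subseteq$ still holds.*

3) *For every pair with $0\le d\le H-2$, there is an instance with one input and one output for which $\mathcal Y_H(\mathbf u)$ is not convex.*

*Proof.* 1) We argue in an arbitrary extension. The columns of $Z_0$ and $Y_0$ lie in $\mathcal S$. Hence the pair $(\xi,G)=(\Pi\mathbf x,\mathbf x^\top\mathbf x)$ satisfies (4), $G_Z=Z(\mathbf x)^\top Z(\mathbf x)$ and $G_Y=Y(\mathbf x)^\top Y(\mathbf x)$. The first claim is then Proposition 2 with $Z_1=Z(\mathbf x)$, $Z_2=I_N$, $L_1=L$ and $L_2=\beta$.

A pair $(\xi,G)$ comes from $\mathbf x=\xi+w$, with the columns of $w$ orthogonal to $\mathcal S$, exactly when $w^\top w=G-\xi^\top\xi$. Such a $w$ exists if and only if the rank of this matrix is at most the codimension of $\mathcal S$.

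2) By the proof of 1), any $(\xi,G)\in\mathcal K_H(\mathbf u)$ comes from a consistent trajectory $\mathbf x$ in $\mathcal E=\mathcal S\oplus\mathbb R^H$. The columns of $Z(\mathbf x)$ lie in
$$\mathcal W=\mathcal S+\operatorname{span}\{x_{t+1},\dots,x_{t+H-1}\},$$
whose dimension is at most $r+H-1\le n$. Take $O$ from Lemma 1. Then $OZ(\mathbf x)=Z(O\mathbf x)$ and $OY(\mathbf x)=Y(O\mathbf x)$. Thus $O\mathbf x\in\mathcal X_H(\mathbf u)$, with system matrix $OAO^\top$ and noise $O\bar V$, and $\Pi O\mathbf x=\xi$. The claims on outputs follow from 1) and $C=C\Pi$.

3) Take $n=d+1$, $L=1$, $\beta=0$, $B=C^\top=e_1$, $t=1$, $x_0=0$, $u_0=1$, $x_1=e_1$ and $\mathbf u=0$. Every contraction is consistent with these data, and $y_{t+j}=e_1^\top A^je_1$. For $d=0$, the outputs form the nonconvex curve $(a,\dots,a^H)$, $|a|\le1$.

For $d\ge1$, plane rotations give the outputs $y_{t+j}=\cos(2\pi jl/H)$, for $l=0,\dots,H-1$. Their average has $y_{t+j}=0$ for $0<j<H$ and $y_{t+H}=1$. Suppose that a contraction $A$ produces this average. Then $\|A^je_1\|=1$ for $j\le H$, so $A^\top A$ fixes $A^je_1$ for $j<H$. Therefore
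$$(A^ie_1)^\top A^je_1=y_{t+j-i}=0\qquad(0\le i<j<H).$$
This gives $H$ orthonormal vectors in dimension $n\le H-1$, a contradiction. ∎

For $H=1$ and $C=I_n$, we have $d=0$, and (7) describes the set in [5, Thm. 1].

**Remark 1.** Statements 1) and 2) extend to other priors by using more blocks in Proposition 2. For instantaneous bounds $\|v_k\|\le\alpha$, each $v_k$ is a block multiplying a row of $I_N$. An unknown $B\in\mathcal L_{L_B}$ is a block multiplying $[\mathbf u\ \ U]$, in which case $Y(\mathbf x)=[\mathbf x\ \ X_+]$ and $\operatorname{im}B$ is removed from $\mathcal S$. The proof is the same, because replacing $v_k$ and $B$ by $Ov_k$ and $OB$ preserves these bounds.

### B. Safety and energy minimization

Condition (6) contains products of $\mathbf u$ and $\xi$, so it is not an LMI when the input is a decision variable. Adjoint variables remove these products. Let $\mathbf c$ have $H$ columns in $\mathcal S$, let $\kappa\ge0$, and define
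$$W(\mathbf u)=\max_{\mathbf x\in\mathcal X_H(\mathbf u)}\ \langle\mathbf c,\mathbf x\rangle+\kappa\|\mathbf x\|_F .$$
In an extension, consider matrices $P,Q$ with $H$ columns and $\bar V=[V_{\rm f}\ \ V]$, subject to
$$\begin{gathered}
\|P-QT-\mathbf c\|_F^2\le\kappa^2,\qquad \bar V^\top\bar V\preceq\beta^2I,\qquad Q^\top Q\preceq L^2P^\top P,\\
X^\top Q=(Y_{\rm p}-V)^\top P,\qquad (Y_{\rm p}-V)^\top(Y_{\rm p}-V)\preceq L^2X^\top X .
\end{gathered}\tag{8}$$

Let the columns of $S$ be an orthonormal basis of $\mathcal S$. Let $\mathbf G$ be the Gram matrix of $[S\ \ P\ \ Q\ \ \bar V]$, which has order $r+t+3H$. Known vectors are fixed combinations of the columns of $S$, so (8) and $S^\top S=I_r$ are affine conditions on $\mathbf G$. Writing equalities as pairs of scalar inequalities, we collect them as
$$\mathcal A_0+\mathcal A(\mathbf G)\succeq0,\tag{9}$$
where $\mathcal A$ is linear with adjoint $\mathcal A^*$. This condition does not involve $\mathbf u$.

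With $Q_H$ the last column of $Q$, define the symmetric matrix $M(\mathbf u)$, affine in $\mathbf u$, by
$$\langle M(\mathbf u),\mathbf G\rangle=Q_H^\top x_t+\langle P,B\mathbf u+V_{\rm f}\rangle .$$
Finally, set
$$\varrho=r+N\beta^2+(1+L^2)(\|\mathbf c\|_F+\kappa)^2\Big(\sum_{j=0}^{H-1}L^j\Big)^2 .$$

**Theorem 2** (Exact design). *Suppose that the data are consistent, and that either $d\ge H$, or $\kappa=0$ and $d\ge H-1$. Then $W(\mathbf u)<\gamma$ if and only if there are $\Lambda\succeq0$ and $\lambda\ge0$ with*
$$M(\mathbf u)+\mathcal A^*(\Lambda)\preceq\lambda I,\qquad\langle\Lambda,\mathcal A_0\rangle+\varrho\lambda<\gamma.\tag{10}$$
*These are LMIs jointly in $(\mathbf u,\gamma,\Lambda,\lambda)$.*

*Proof.* Every $\mathbf G\succeq0$ satisfying (9) comes from a solution of (8) in some extension. By Proposition 1, the last three conditions in (8) hold exactly when some $A\in\mathcal L_L$ satisfies (1) and $Q=A^\top P$.

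Let $\mathbf x$ be the trajectory generated by $(A,\bar V)$. Taking the inner product of $\mathbf x=A[x_{t+H-1}\ \cdots\ x_t]+B\mathbf u+V_{\rm f}$ with $P$ gives
$$\langle P-QT,\mathbf x\rangle=\langle M(\mathbf u),\mathbf G\rangle .$$
Since $T^H=0$, the map $P\mapsto P-A^\top PT$ is invertible, with
$$P=\sum_{j=0}^{H-1}(A^\top)^j(P-A^\top PT)T^j.\tag{11}$$
For fixed $(A,\bar V)$, the matrix $P-QT$ therefore ranges over the whole Frobenius ball of center $\mathbf c$ and radius $\kappa$. Maximizing over $P$ gives $\langle\mathbf c,\mathbf x\rangle+\kappa\|\mathbf x\|_F$.

Hence the supremum of $\langle M(\mathbf u),\mathbf G\rangle$ over $\mathbf G\succeq0$ satisfying (9) is the worst-case cost over all extensions. A consistent trajectory in an extension gives a pair $(\xi,G)\in\mathcal K_H(\mathbf u)$, and its cost is $\langle\mathbf c,\xi\rangle+\kappa\sqrt{\operatorname{tr}G}$. By Theorem 1 and the assumption on $d$, the same cost is attained in $\mathbb R^n$. The supremum thus equals $W(\mathbf u)$.

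By (8) and (11), every feasible $\mathbf G$ lies in the compact convex set $\mathcal G=\{\mathbf G\succeq0:\operatorname{tr}\mathbf G\le\varrho\}$. The minimax theorem [18] applies to a biaffine function on two convex sets, one of them compact. It gives
$$\begin{aligned}
W(\mathbf u)&=\max_{\mathbf G\in\mathcal G}\ \inf_{\Lambda\succeq0}\ \langle M(\mathbf u),\mathbf G\rangle+\langle\Lambda,\mathcal A_0+\mathcal A(\mathbf G)\rangle\\
&=\inf_{\Lambda\succeq0}\ \langle\Lambda,\mathcal A_0\rangle+\varrho\max\{0,\lambda_{\max}(M(\mathbf u)+\mathcal A^*(\Lambda))\},
\end{aligned}$$
which proves the claim. ∎

**Corollary 1.** *Suppose that the data are consistent.*

1) *If $d\ge H-1$, finding $\mathbf u$ such that $\mathcal Y_H(\mathbf u)\subseteq\{\mathbf y:\langle\mathbf a_i,\mathbf y\rangle<\gamma_i,\ i=1,\dots,s\}$ is an LMI feasibility problem.*

2) *If $d\ge H$ and $R\succeq0$, the problem*
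$$\inf_{\mathbf u}\ \max_{\mathbf x\in\mathcal X_H(\mathbf u)}\ \sum_{j=0}^{H-1}\big(\|x_{t+j+1}\|^2+u_{t+j}^\top Ru_{t+j}\big)$$
*is a single SDP.*

*Proof.* For 1), impose one copy of (10) for each $i$, with $\mathbf c=C^\top\mathbf a_i$ and $\kappa=0$. For 2), take $\mathbf c=0$ and $\kappa=1$, and minimize $\gamma^2+\sum_ju_{t+j}^\top Ru_{t+j}$ subject to (10). ∎

No output is involved in 2), so $d$ may be computed with $C=0$. The formulation of the worst-case cost in [5] is not an SDP even for $H=1$. Corollary 1 gives one for the identity state weight as soon as there is one unseen direction.

### C. The complexity threshold

Nonconvexity alone does not exclude an efficient algorithm. The next theorem does, unless P = NP.

**Theorem 3** (Sharp threshold).

1) *On instances with $d\ge H-1$, problem (3) is solvable in time polynomial in the bit size of the input, $H$ and $\log(1/\epsilon)$.*

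2) *For every fixed pair with $0\le d\le H-2$, and with $n$, $m$ and $t$ part of the input, problem (3) is NP-hard. This holds even with consistent data, $L=1$, $\mathbf u=0$, $\|x_t\|=1$, $\|c\|\le2$, and $1/\epsilon$ bounded by a polynomial in $n$.*

*Proof.* Statement 2) is proved in the Appendix. For 1), write $\xi=\Pi\zeta$ with $\zeta$ unconstrained. The matrix $\Pi$ is rational and computable in polynomial time. Let $\xi_1$ be the first column of $\xi$. Let $\psi(\zeta,G,\hat\Gamma)$ be the minimum of $c^\top\xi_1-\gamma$ and the smallest eigenvalues of the matrices in (4)–(6). This function is concave and can be evaluated to any accuracy in polynomial time.

If $J_\beta\ge\gamma$, then $\psi\ge0$ somewhere in a computable box whose radius has polynomial bit size. This follows from $\|x_{k+1}\|\le L\|x_k\|+\|Bu_k\|+\beta$ and from (5), which bounds $\hat\Gamma$.

Set $\delta=\min\{\epsilon,\epsilon^2/4\}$. The ellipsoid method maximizes such a function over a box, to within $\delta/3$, in polynomial time [19, Sec. 4.3]. It therefore either certifies that $\psi<0$ on the box, in which case $J_\beta<\gamma$, or finds a point with $\psi\ge-\delta$.

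In the second case, $G+\delta I\succeq\xi^\top\xi$. Choose $\mathbf x$ in $\mathcal S\oplus\mathbb R^H$ with $\Pi\mathbf x=\xi$ and $\mathbf x^\top\mathbf x=G+\delta I$. Then $Z(\mathbf x)^\top Z(\mathbf x)\succeq G_Z$ and $Y(\mathbf x)^\top Y(\mathbf x)\preceq G_Y+\delta I$. Hence
$$\begin{bmatrix}L^2Z(\mathbf x)^\top Z(\mathbf x)+\delta I&\hat\Gamma\\ *&(\beta^2+\delta)I\end{bmatrix}\succeq0,$$
and the sum of its blocks dominates $Y(\mathbf x)^\top Y(\mathbf x)$. Apply Proposition 2 with
$$Z_1=\begin{bmatrix}LZ(\mathbf x)\\ \sqrt\delta I\end{bmatrix},\qquad Z_2=\sqrt{\beta^2+\delta}\,I,\qquad L_1=L_2=1 .$$
It gives $Y(\mathbf x)=AZ(\mathbf x)+\bar V$ with $\|A\|\le L$ and $\|\bar V\|\le\beta+2\sqrt\delta\le\beta+\epsilon$. Compressing to $\mathbb R^n$ as in Theorem 1 yields $J_{\beta+\epsilon}\ge c^\top\xi_1\ge\gamma-\epsilon$. ∎

Below the threshold, the SDP value $\bar J_\beta=\sup\{c^\top\xi_1:(\xi,G)\in\mathcal K_H(\mathbf u)\}$ remains an upper bound on $J_\beta$. For strictly contractive systems, its error bound decays geometrically with $d$.

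**Proposition 3.** *If the data are consistent, $L<1$ and $d\le H-2$, then*
$$0\le\bar J_\beta-J_\beta\le2\|c\|L^{d+1}\Big(\|x_t\|+\frac{\beta+\max_j\|Bu_{t+j}\|}{1-L}\Big).$$

*Proof.* Realize a point of $\mathcal K_H(\mathbf u)$ by $(A,\bar V)$ in an extension, so that
$$c^\top x_{t+H}=c^\top A^Hx_t+\sum_{j=0}^{H-1}c^\top A^j(Bu_{t+H-1-j}+v_{t+H-1-j}).$$
Apply Lemma 1 to (1), with $\mathcal W=\mathcal S+\operatorname{span}\{(A^\top)^jc:1\le j\le d\}$. The pair $(OAO^\top,O\bar V)$ satisfies (1) and the prior bounds in $\mathbb R^n$.

By induction, $(OA^\top O^\top)^jc=O(A^\top)^jc$ for $j\le d$. The terms of the sum with $j\le d$ are therefore the same for both pairs. For each pair, the remaining terms total at most half of the stated bound in absolute value. ∎

## V. Conclusions

For systems with a known input matrix, a norm-bounded system matrix and energy-bounded noise, $H-1$ unseen directions make $H$-step output prediction an exact semidefinite problem. With any smaller number, even approximate verification of one linear constraint is NP-hard in the worst case. Our design results concern open-loop inputs, and the energy result uses the identity state weight. We leave open feedback policies, general state weights, and whether hardness persists with a bounded number of inputs.

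## Appendix

### A. Proof of Theorem 3, statement 2)

Fix $0\le d\le H-2$. Symbols introduced here are local to the Appendix. The reduction has two ingredients. Lemma 2 shows that the two norm bounds can confine part of a row of the system matrix to a cube, almost all of which is attainable. Lemma 3 gives an objective that uses up all $d$ unseen directions, leaving a convex quadratic to be maximized over that cube.

We reduce from one-in-three 3SAT without negated literals, which is NP-complete [20, problem LO4]. It asks for an assignment in which each clause of three variables has exactly one true variable. Take an instance with $\tau$ distinct clauses and $k-1$ variables. Let $E\in\{0,1\}^{\tau\times k}$ have one row per clause, with ones in the three columns of that clause and in column $k$. Normalizing $\sigma_k=1$ shows that the instance is satisfiable if and only if $E\sigma=0$ for some $\sigma\in\{\pm1\}^k$.

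Set
$$\theta=\frac1{10k\tau},\quad\mu=\frac{\theta}{18k^8},\quad\eta=\frac{\theta}{8(d+1)},\quad\rho=\frac9{25}k\eta^2\mu,\quad\lambda_i=1+i-\frac\mu2i(i+1).$$
Then $\rho\le\mu\le\theta$ and $8\eta\sqrt d\le\theta$.

Let $\Pi_E$ be the orthogonal projector onto $\ker E$. If the instance is unsatisfiable, every sign vector has $\|E\sigma\|\ge2$, because the entries of $E\sigma$ are even. Since $\|E\|^2\le4\tau$, this gives $\|\Pi_E\sigma\|^2\le k-1/\tau$. By convexity, in the unsatisfiable case,
$$\|\Pi_Ez\|^2\le k(1-10\theta)\max_iz_i^2\qquad\text{for all }z\in\mathbb R^k.\tag{12}$$

**Lemma 2.** *Let $D=\operatorname{diag}(1,\dots,k)$ and $D_\lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.*

a) *Let $1\le i\le k$ and $0\le\nu\le1$. If real numbers $a,z$ satisfy $a^2+z^2\le1$ and $(\lambda_i-ia)^2+i^2z^2\le(1+\nu)^2$, then $z^2\le\mu+2\nu$.*

b) *For $\sigma\in\{\pm1\}^k$ and $z=\sqrt{\mu(1-\theta)}\,\sigma$, there is $R\in\mathbb R^{k\times k}$ with*
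$$R^\top R+zz^\top\preceq I,\qquad(D_\lambda-RD)^\top(D_\lambda-RD)+Dzz^\top D\preceq I.\tag{13}$$

*Proof.* a) Using $|x|\le(1+x^2)/2$ twice,
$$\lambda_i\le|\lambda_i-ia|+i|a|\le1+i+\nu+\frac{\nu^2}2-\frac{i(i+1)}2z^2.$$
Thus $\frac{i(i+1)}2(z^2-\mu)\le2\nu$, which implies the claim.

b) Let $\omega=1-\theta$. Define the skew-symmetric matrix $\Omega$ by $\Omega_{ij}=\omega\sigma_i\sigma_j(i+j+2ij)/(i-j)$ for $i\ne j$. Set
$$N_1=\omega\sigma\sigma^\top+\frac\theta2I+\Omega,\qquad N_2=D+D^2-N_1D,\qquad R=I-\frac\mu2N_1 .$$
Then $D_\lambda-RD=I-\frac\mu2N_2$. An entrywise comparison gives
$$N_2+N_2^\top=2\omega D\sigma\sigma^\top D+\theta(D+2D^2).$$
The two left-hand sides in (13) therefore equal
$$I-\frac{\mu\theta}2I+\frac{\mu^2}4N_1^\top N_1\qquad\text{and}\qquad I-\frac{\mu\theta}2(D+2D^2)+\frac{\mu^2}4N_2^\top N_2 .$$
The entries of $N_1$ are at most $5k^2$ in absolute value. Hence $\|N_1\|\le5k^3$ and $\|N_2\|\le6k^4$. It follows that $\mu\|N_j\|^2\le2\theta$ for $j=1,2$, which proves (13). ∎

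Let $q=2k+2$, and name the standard basis of $\mathbb R^q$ as $f_1,\dots,f_k,e_1,\dots,e_k,g,h$. Identify $z\in\mathbb R^k$ with $\sum_iz_if_i$, and extend $\Pi_E$ by zero to $\mathbb R^q$. The rational symmetric matrices
$$\Phi=\tfrac35\Pi_E,\qquad\Psi=I-\tfrac15\Pi_E$$
commute and satisfy $\Phi^2+\Psi^2=I$. The vectors $g$ and $h$ are annihilated by $\Phi$ and fixed by $\Psi$. We identify $\mathbb R^q$ with the first factor of each product space below.

**Lemma 3.** *Let $K$ be a contraction on $\mathbb R^q\times\mathbb R^d$, and let $z_i=h^\top Kf_i$. Consider the recursion*
$$(a_0,w_0)=(g,0),\qquad(b_j,w_{j+1})=K(a_j,w_j),\qquad a_{j+1}=\Phi b_j.\tag{14}$$
*Then*
$$\varphi(K):=g^\top b_d+\eta h^\top b_{d+1}\le1+\frac{\eta^2\|\Phi z\|^2}{2(1-\theta)}.$$

*Proof.* Let $s_j=(a_j,w_j)$. Then $s_{j+1}=Fs_j$ for the contraction $F=\operatorname{diag}(\Phi,I)K$. Set $\delta=1-g^\top b_d\ge0$. From $1-\delta\le\|(b_d,w_{d+1})\|\le\|s_d\|\le1$, we obtain
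$$\|b_d-g\|^2+\|w_{d+1}\|^2\le2\delta,\qquad1-\|s_d\|^2\le2\delta.\tag{15}$$
Write $K^\top h=(p_a,p_w)$. This vector has norm at most one, $\Phi p_a=\Phi z$, and
$$h^\top b_j=p_a^\top a_j+p_w^\top w_j.\tag{16}$$

We claim that
$$\|p_w\|^2\le32d\delta.\tag{17}$$
This is clear if $d=0$ or $8d\delta\ge1$. Assume therefore that $d\ge1$ and $8d\delta<1$.

Let $\Delta=I-F^\top F\succeq0$. By telescoping and (15), $\sum_{j<d}s_j^\top\Delta s_j\le2\delta$. Each term is at least $\|b_j\|^2-\|\Phi b_j\|^2\ge\frac{16}{25}\|b_j\|^2$. Hence
$$\sum_{j=0}^{d-1}\|b_j\|^2\le4\delta,\qquad\sum_{j=1}^d\|a_j\|^2\le2\delta.\tag{18}$$
For $1\le i\le j\le d$, we have
$$s_i^\top s_j=s_0^\top s_{j-i}-\sum_{l=0}^{i-1}s_l^\top\Delta s_{l+j-i}.$$
The first term is one if $i=j$ and zero otherwise, since $\Phi g=0$. By Cauchy–Schwarz, the sum is at most $2\delta$ in absolute value. The Gram matrix of $s_1,\dots,s_d$ is thus at least $(1-2d\delta)I$. By (18), that of $w_1,\dots,w_d$ is at least $(1-4d\delta)I\succeq\frac12I$.

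The matrix $[w_1\ \cdots\ w_d]$ is *square*, so also $\sum_{j=1}^dw_jw_j^\top\succeq\frac12I$. This is the step that uses the exact number of unseen directions. Using (16), then (15), (18) and $h^\top b_d=h^\top(b_d-g)$, we get
$$\|p_w\|^2\le2\sum_{j=1}^d(p_w^\top w_j)^2\le4\sum_{j=1}^d\big((h^\top b_j)^2+\|a_j\|^2\big)\le4(4\delta+2\delta+2\delta).$$
This proves (17).

Finally, (15)–(17) and $\Phi g=0$ give
$$\begin{aligned}
\varphi(K)&=1-\delta+\eta(\Phi z)^\top(b_d-g)+\eta p_w^\top w_{d+1}\\
&\le1-(1-8\eta\sqrt d)\delta+\eta\|\Phi z\|\sqrt{2\delta}.
\end{aligned}$$
Use $8\eta\sqrt d\le\theta$ and maximize over $\delta\ge0$. ∎

*Proof of Theorem 3, statement 2).*

*The instance.* The state is $x=(a,w,\ell_1,\dots,\ell_H)$, with $a,\ell_i\in\mathbb R^q$ and $w\in\mathbb R^d$. Let $\mathcal D$ be the subspace of the $\ell$-coordinates, which will serve as a delay line. Define the rational orthogonal matrix $\Sigma$ by
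$$\Sigma(a,w,\ell_1,\dots,\ell_H)=(\Phi a+\Psi\ell_H,\ w,\ \Psi a-\Phi\ell_H,\ \ell_1,\dots,\ell_{H-1}).$$
Let the columns of $B$ be the standard basis of $\{w=0\}$, a subspace preserved by $\Sigma$. Define $c$ by
$$c^\top x=g^\top\ell_{H-d}+\eta h^\top\ell_{H-d-1}.$$
Both indices are positive because $d\le H-2$. Set
$$L=1,\quad\mathbf u=0,\quad\beta=\frac{\rho\theta}{10H},\quad\epsilon=\beta^3,\quad\gamma=1+\frac\rho2(1-2\theta).$$

Let $t=qH+k$, and let $(\hat x_j,\hat y_j)$, $0\le j<t$, list the pairs

- $(e,\,2\Sigma e)$, for $e$ in the standard basis of $\mathcal D$;
- $(if_i,\,\lambda_i\Sigma e_i)$, for $i=1,\dots,k$.

Take $x_j=\beta\hat x_j$ for $j<t$ and $x_t=g$. Define $u_j$ by $Bu_j=x_{j+1}-\beta\hat y_j$. Equation (1) then reads
$$v_j=\beta(\hat y_j-A\hat x_j).\tag{19}$$
Here $\mathcal S=\{w=0\}$, so there are exactly $d$ unseen directions. The instance is rational and computable in polynomial time. Since $\tau\le k^3$ and $k\le n$, the number $1/\epsilon$ is polynomially bounded in $n$.

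For a contraction $K$ on the $(a,w)$-coordinates, let $A_K=\Sigma\operatorname{diag}(K,I)$. Along the trajectory $A_K^jx_t$, the block $\ell_H$ vanishes for $j<H$. The $(a,w)$-coordinates therefore follow (14) up to time $H$, at which time $\ell_i=\Psi b_{H-i}$. Thus
$$c^\top A_K^Hx_t=\varphi(K).\tag{20}$$

*Consistency and the satisfiable case.* Take any $\sigma\in\{\pm1\}^k$, with $z$ and $R$ as in Lemma 2 b). Let $\hat w_1,\dots,\hat w_d$ be the standard basis of $\mathbb R^d$, and let $b^*=(g+\eta\Phi z)/\|g+\eta\Phi z\|$. Define $K$ by
$$Kf_i=\sum_jR_{ji}e_j+z_ih,\qquad Ke_i=Kh=0,\qquad g\mapsto\hat w_1\mapsto\cdots\mapsto\hat w_d\mapsto b^*,$$
where the chain reads $g\mapsto b^*$ if $d=0$.

The images in the chain are orthonormal and orthogonal to $e_1,\dots,e_k,h$. By the first inequality in (13), $K$ is a contraction. For $A=A_K$, the two groups of noise columns in (19) have orthogonal ranges. The first group has norm $\beta$, and the second has norm at most $\beta$ by the second inequality in (13). The data are therefore consistent.

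In (14) we have $b_d=b^*$ and $w_{d+1}=0$, so
$$\varphi(K)=(g+\eta\Phi z)^\top b^*=\sqrt{1+\eta^2\|\Phi z\|^2}.$$
If the instance is satisfiable, choose $\sigma$ with $E\sigma=0$. Then $\eta^2\|\Phi z\|^2=\rho(1-\theta)$. With zero future noise, (20) gives
$$J_\beta\ge1+\frac\rho2(1-\theta)-\frac{\rho^2}8\ge\gamma.$$

*The unsatisfiable case.* Let $\nu=\beta^2$, so that $\beta+\epsilon=\beta(1+\nu)$ and $2\nu\le\mu\theta$. Consider any trajectory consistent with this larger noise bound, with system matrix $A$. Let $\tilde A=\Sigma^\top A$, and let $K$ be its principal block on the $(a,w)$-coordinates. Both are contractions.

By (19), every unit vector $e\in\mathcal D$ satisfies $\|2e-\tilde Ae\|\le1+\nu$. Hence $e^\top\tilde Ae\ge1-\nu$, so both $\|\tilde Ae-e\|$ and $\|\tilde A^\top e-e\|$ are at most $\sqrt{2\nu}$. With $\Pi_{\mathcal D}$ the orthogonal projector onto $\mathcal D$,
$$\tilde A-\operatorname{diag}(K,I)=(\tilde A-I)\Pi_{\mathcal D}+\Pi_{\mathcal D}(\tilde A-I)(I-\Pi_{\mathcal D}).$$
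Therefore $\|A-A_K\|\le2\sqrt{2\nu}\le3\beta$, and $\|A^H-A_K^H\|\le3H\beta$. Each future noise vector has norm at most $2\beta$, and $\|c\|\le2$. By (20),
$$c^\top x_{t+H}\le\varphi(K)+6H\beta+4H\beta=\varphi(K)+\rho\theta.\tag{21}$$

Equation (19) also gives $\|\lambda_ie_i-i\tilde Af_i\|\le1+\nu$. Apply Lemma 2 a) to the components $e_i^\top Kf_i$ and $z_i=h^\top Kf_i$. It yields $z_i^2\le\mu(1+\theta)$. By (12) and Lemma 3,
$$\varphi(K)\le1+\frac\rho2\cdot\frac{(1+\theta)(1-10\theta)}{1-\theta}\le1+\frac\rho2(1-8\theta)=\gamma-3\rho\theta.$$
Together with (21), this gives $J_{\beta+\epsilon}\le\gamma-2\rho\theta<\gamma-\epsilon$.

The only true statement in (3) is thus "nearly unsafe" for a satisfiable instance and "safe" for an unsatisfiable one. Any algorithm for (3) therefore decides one-in-three 3SAT. ∎
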